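# Trainability and Generalization at Large Depth: A Short Proof by Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a very wide and very deep network can be trained, and whether it can generalize, is reflected in the spectrum and the mean predictor of its Neural Tangent Kernel (NTK). Xiao, Pennington and Schoenholz described both in the ordered phase, in the chaotic phase and on the critical line, for fully connected networks and for convolutional networks with and without pooling. We give a short proof of their result that treats the three architectures at once. On the critical line, monotonicity shows that the data act only as a bounded shift of the depth. Away from it, a contraction estimate suffices. One elementary lemma then gives the spectrum and bounds the mean predictor in every phase. The proof removes an invertibility assumption from the original argument. It also supplies a logarithmic term without which the published error bounds on the critical line are false.

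## 1. Introduction

Infinite width is one of the few settings in which deep learning can be analyzed exactly. A wide random network is a Gaussian process (Neal, 1996), whose covariance is called the NNGP kernel. Gradient descent on such a network is regression with the NTK (Jacot et al., 2018; Lee et al., 2019). As depth grows, a single number $\chi_1$ separates an ordered phase from a chaotic one (Poole et al., 2016; Schoenholz et al., 2017).

Xiao, Pennington and Schoenholz (2020), henceforth XPS, worked out what this transition means for learning. Their main result, the table reproduced below with one correction, says that ordered networks lose trainability while chaotic networks lose the ability to generalize. Their derivation expands the kernel entries in each phase and makes three separate computations of the inverse kernel. It reaches convolutions through the Fourier modes of a linearized recursion.

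We show that most of these calculations can be avoided. Our contributions are the following.

- **Signal propagation.** We use entrywise bounds that survive averaging, so convolutions need no separate treatment. On the critical line, all off-diagonal entries are trapped between two time shifts of one data-independent sequence.
- **Trainability and generalization.** Lemma 1 turns entrywise bounds into bounds on the eigenvalues and the mean predictor. It applies in all three phases and never computes an inverse.
- **No invertibility assumption.** In the ordered phase XPS assume that a limiting matrix is invertible. We prove the nondegeneracy that is needed, and obtain the exact order of the condition number.
- **A correction.** XPS state the critical column without the terms containing $r_l$. For the erf activation $r_l$ is of order $\log l$, so these terms cannot be omitted. The leading terms and the rates for the mean predictor are unaffected.

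| | Ordered, $\chi_1<1$ | Critical, $\chi_1=1$ | Chaotic, $\chi_1>1$ |
|---|---|---|---|
| $\lambda^{(l)}_{\max}$ | $mp^*+O(l\chi_1^l)$ | $q^*\big[\frac{md+2}{3d}l+(m-\frac1d)r_l\big]+O(1)$ | $\frac{q^*\chi_1^l}{d(\chi_1-1)}+O(1)$ |
| $\lambda^{(l)}_{\rm bulk}$ | $\asymp l\chi_1^l$ | $q^*\big[\frac{2}{3d}l-\frac1d r_l\big]+O(1)$ | $\frac{q^*\chi_1^l}{d(\chi_1-1)}+O(1)$ |
| $\kappa^{(l)}$ | $\asymp\chi_1^{-l}/l$ | $\frac{md+2}{2}+\frac{9md}{4}\frac{r_l}{l}+O(1/l)$ | $1+O(d\chi_1^{-l})$ |
| $P(\Theta^{(l)})Y$ | converges | $O(d/l)$ | $O\big(d\,l(\chi_{c^*}/\chi_1)^l\big)$ |

**Table 1. The NTK at depth $l\to\infty$, for fixed data and architecture.** There are $m$ training points, the pooling window has size $d$ (with $d=1$ if there is no pooling), and $p^*=q^*/(1-\chi_1)$. The sequence $r_l=O(\log l)$ does not depend on the data. The symbol $\asymp$ means that the ratio is bounded above and below by positive constants.

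## 2. Related Work

The closest rigorous work is that of Hayou et al. (2019). They obtain uniform convergence rates for the entries of the NTK, and the rate $\log l/l$ for the normalized kernel on the critical line is due to them. For critical convolutional networks they assume that first-layer covariances do not depend on pixel positions, which we do not need. Jacot et al. (2019) prove, for fully connected networks, the entrywise bound $O(l\chi_1^l)$ in the ordered phase and an exponential bound in the chaotic phase.

Terjék and González-Sánchez (2025) bound the critical spectrum of fully connected networks with piecewise linear activations. We borrow their idea of comparing an NTK entry with an inverse distance (Appendix A.2). Agarwal et al. (2021) show that depth improves conditioning for normalized activations. We use their device for carrying a least eigenvalue through a layer, along with entrywise-product bounds of the kind used by Nguyen et al. (2021) (Appendix B.1).

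The other tools are classical. The correlation map is a probability generating function (Daniely et al., 2016; Liang and Tran-Bach, 2020). Taking reciprocals of its critical iterates, and trapping one orbit between shifts of another, are familiar from branching processes (Athreya and Ney, 1972). Comparison arguments are standard for monotone maps (Hirsch and Smith, 2005). Our step is to apply comparison to the NNGP and the NTK jointly. The limit in Appendix B.2 is an instance of the flat limit of kernel interpolation (Driscoll and Fornberg, 2002).

## 3. Background

We work with the infinite-width kernels of XPS. Let $\phi$ be the activation and let $\sigma_w^2,\sigma_b^2$ be the weight and bias variances. Let $q^*>0$ be a fixed point of the variance recursion. For centered Gaussians $u,v$ with variance $q^*$ and correlation $c$, put

$$f(c)=\frac{\sigma_w^2\,\mathbb E[\phi(u)\phi(v)]+\sigma_b^2}{q^*}.$$

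The Hermite expansion of $\phi$ gives $f'(c)=\sigma_w^2\,\mathbb E[\phi'(u)\phi'(v)]$ and

$$f(c)=\sum_{n\ge0}a_nc^n,\qquad a_n\ge0,\qquad f(1)=1$$

(Daniely et al., 2016). In particular $f$ and its derivatives are nonnegative and nondecreasing on $[0,1]$, and $|f^{(i)}(c)|\le f^{(i)}(|c|)$.

Let $c^*$ be the least fixed point of $f$ in $[0,1]$, and set $\chi_1=f'(1)$ and $\chi_{c^*}=f'(c^*)$. When $f$ is not affine it is strictly convex on $[0,1]$, which leaves two cases. If $\chi_1\le1$, then $c^*=1$. If $\chi_1>1$, then $c^*<1$, $\chi_{c^*}<1$, and $f(c)<c$ on $(c^*,1)$.

**The recursion.** Index matrices by pairs $(x,\alpha)$, where $x$ runs over the finitely many training and test inputs and $\alpha$ over the pixels. Convolution with circular padding and filter support $B$ acts by

$$(\mathcal AM)_{(x,\alpha),(x',\alpha')}=\frac1{|B|}\sum_{\beta\in B}M_{(x,\alpha+\beta),(x',\alpha'+\beta)}.$$

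Let $C_l$ and $T_l$ be the NNGP kernel and the NTK of layer $l$, divided by $q^*$. Then $T_1=C_1$ and

$$(C_{l+1},T_{l+1})=\mathcal A\,\Phi(C_l,T_l),\qquad \Phi(c,\theta)=\big(f(c),\ f(c)+f'(c)\theta\big),\tag{1}$$

where $\Phi$ acts entrywise (Jacot et al., 2018; Arora et al., 2019).

The NTK of the network is $\Theta^{(l)}=q^*\mathcal R\,T_l$, where $\mathcal R$ is the readout.

- With pooling (CNN-P), $\mathcal R$ averages over all pairs $(\alpha,\alpha')$, and $d$ is the number of pixels.
- With flattening (CNN-F), $\mathcal R$ averages over the pairs with $\alpha=\alpha'$, and $d=1$. Recursion (1) closes on these entries, so we discard the others and read every statement about matrices block by block, with one block per pixel.
- A fully connected network (FCN) is the case of a single pixel.

Write $J$ for an all-ones matrix. We use only three properties of the architecture, each immediate from the definitions.

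- **(P1)** Both $\mathcal A$ and $\mathcal R$ take averages of entries, and $\mathcal A$ never mixes diagonal with off-diagonal entries.
- **(P2)** Both preserve positive semidefiniteness, and $\mathcal AI=I$, $\mathcal RI=I/d$.
- **(P3)** $\mathcal{RA}=\mathcal R$.

**Hypotheses.**

- **(H1)** The map $f$ is not affine, $f'''(1)<\infty$, and $\chi_{c^*}>0$.
- **(H2)** The inputs are normalized so that the covariance matrix $C_1$ has unit diagonal.
- **(H3)** At some layer $k$, all off-diagonal entries of $C_k$ lie in $(-1,1)$.

The smoothness in (H1) and the normalization (H2) are the assumptions of XPS. The other conditions exclude degenerate cases that they leave implicit: linear networks, a chaotic rate that would read $O(0)$, and coincidences in the data such as a repeated input. Both tanh and erf satisfy (H1). Condition (H3) holds with $k=1$ if no two inputs, or for a CNN no two input patches, are equal or opposite.

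Every $C_l$ is again a covariance matrix with unit diagonal. Condition (H3) persists after layer $k$, since $|f(c)|\le f(|c|)<1$ for $|c|<1$.

## 4. Metrics for Trainability and Generalization

Let $\lambda^{(l)}_{\max}$ and $\lambda^{(l)}_{\min}$ be the extreme eigenvalues of $\Theta^{(l)}$ on the $m\ge2$ training points. Let $\lambda^{(l)}_{\rm bulk}$ denote any eigenvalue other than the top one. Trainability is measured by the condition number $\kappa^{(l)}=\lambda^{(l)}_{\max}/\lambda^{(l)}_{\min}$.

Generalization is measured through the mean predictor

$$P(\Theta)=\Theta_{\rm test,train}\,\Theta_{\rm train,train}^{-1}.$$

For training labels $Y$, the vector $P(\Theta)Y$ is the expected test output after training. As in XPS, the labels are centered, so that $\mathbf 1^TY=0$. Several outputs are handled one column at a time.

**Theorem 1.** *Assume (H1)–(H3). For FCN, CNN-F and CNN-P, the training NTK is positive definite for all large $l$, and Table 1 holds. In the ordered phase the limit of $P(\Theta^{(l)})Y$ depends on the data: it is a continuous function of the test input that interpolates the labels. On the critical line $r_l$ depends only on $f$, and*

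$$r_l=(\gamma+o(1))\log l,\qquad \gamma=\frac13-\frac{2f'''(1)}{9f''(1)^2}.\tag{2}$$

## 5. A Toy Example: Kernels with Two Values

The kernel $tJ+gI$ has eigenvalues $mt+g,g,\dots,g$ on the training set. With centered labels it predicts zero at every test point. Both facts are stable under perturbation.

**Lemma 1.** *Let $\Theta=tJ+gI+E$ be a symmetric kernel on the training and test points, where $t,g\ge0$ and all entries of $E$ are at most $\varepsilon$ in absolute value. Then the ordered training eigenvalues are within $m\varepsilon$ of $mt+g,g,\dots,g$. If $\lambda_{\min}>0$, then*

$$\|P(\Theta)Y\|_\infty\le2\sqrt m\,\|Y\|_2\,\frac{\varepsilon}{\lambda_{\min}}.$$

*Proof.* The training block $E_0$ of $E$ has operator norm at most $m\varepsilon$, so the first claim is Weyl's inequality.

Let $v=\Theta_{\rm train,train}^{-1}Y$. Adding up the equations $\Theta_{\rm train,train}\,v=Y$ gives

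$$(mt+g)\,\mathbf 1^Tv=-\mathbf 1^TE_0v.$$

Hence $|t\,\mathbf 1^Tv|\le\varepsilon\|v\|_1$. The prediction at a test point $x$ is $t\,\mathbf 1^Tv+E(x,\cdot)v$, so its absolute value is at most $2\varepsilon\|v\|_1$. Finally, $\|v\|_1\le\sqrt m\,\|Y\|_2/\lambda_{\min}$. ∎

## 6. Large-Depth Asymptotics of the NTK

We prove Theorem 1 by showing that a deep NTK is close to the toy example. By (1), every diagonal entry of $T_l$ equals

$$p_l=1+\chi_1+\dots+\chi_1^{l-1}.$$

If every off-diagonal entry is $t+O(\varepsilon)$, then (P1) and (P2) give

$$\Theta^{(l)}/q^*=tJ+\frac{p_l-t}{d}\,I+O(\varepsilon)\tag{3}$$

entrywise. It remains to find $t$ and $\varepsilon$. One estimate, proved in Appendix A.1, covers both noncritical phases.

**Lemma 2.** *Let $\chi_1\ne1$ and $t^*=c^*/(1-\chi_{c^*})$. The off-diagonal entries of $C_l$ are $c^*+O(\chi_{c^*}^l)$, and those of $T_l$ are $t^*+O(l\chi_{c^*}^l)$.*

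### 6.1 The Chaotic Phase $\chi_1>1$

Apply Lemma 1 to (3) with $t=t^*$ and $\varepsilon=O(l\chi_{c^*}^l)$. Every eigenvalue is $q^*p_l/d+O(1)$, where $p_l=(\chi_1^l-1)/(\chi_1-1)$. Therefore

$$\kappa^{(l)}=1+O(d\chi_1^{-l}),\qquad P(\Theta^{(l)})Y=O\big(d\,l(\chi_{c^*}/\chi_1)^l\big).$$

### 6.2 The Ordered Phase $\chi_1<1$

Here $c^*=1$, $q^*t^*=p^*$ and $p_l=t^*+O(\chi_1^l)$. So (3) becomes $\Theta^{(l)}=p^*J+O(l\chi_1^l)$, and Lemma 1 with $g=0$ gives

$$\lambda^{(l)}_{\max}=mp^*+O(l\chi_1^l),\qquad\lambda^{(l)}_{\rm bulk}=O(l\chi_1^l).$$

These are the spectral claims of XPS. The following matching bound, proved in Appendix B.1, replaces their invertibility assumption.

**Lemma 3.** *If $\chi_1<1$, then $\lambda^{(l)}_{\min}\ge b\,l\chi_1^l$ for some $b>0$ and all large $l$.*

It follows that $\lambda^{(l)}_{\rm bulk}\asymp l\chi_1^l$ and $\kappa^{(l)}\asymp\chi_1^{-l}/l$, and Lemma 1 gives $P(\Theta^{(l)})Y=O(1)$. Appendix B.2 shows that the predictor converges and identifies its limit.

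### 6.3 The Critical Line $\chi_1=1$

Define the *reference orbit* by

$$(s_0,t_0)=(0,0),\qquad(s_{l+1},t_{l+1})=\Phi(s_l,t_l),$$

and put $r_l=t_l-l/3$. The map $\Phi$ sends $[0,1]\times[0,\infty)$ to itself and preserves the coordinatewise order there. So $s_l$ and $t_l$ are nondecreasing, and $s_l$ tends to the least fixed point $c^*=1$. Since $f,f'\le1$,

$$0\le t_{l+1}-t_l\le1.\tag{4}$$

This is the only critical orbit whose asymptotics we compute (Appendix A.2).

**Lemma 4.** *The sequence $r_l$ satisfies (2). In particular $t_l\to\infty$.*

Every dataset and every architecture now follows by comparison.

**Lemma 5.** *The off-diagonal entries of $T_l$ are $t_l+O(1)$.*

*Proof.* We first show that all entries become nonnegative. We have $a_0>0$, because $\sum_{n\ge1}a_n<\sum_nna_n=1$. Since $|f'|\le1$ on $[-1,1]$ and $f'\ge0$ on $[0,1]$,

$$f(c)\ge a_0+\min(c,0),\qquad\text{and}\qquad f(c)+f'(c)\theta\ge a_0+\min(\theta,0)\ \text{ if }c\ge0.$$

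So the least entry of $C_l$ gains at least $a_0$ per layer while it is negative, and it never becomes negative again. From then on the same is true of $T_l$.

Fix a layer $j\ge k$ at which both matrices have nonnegative entries. The off-diagonal entries of $C_j$ are less than $1$, while $s_n\to1$ and $t_n\to\infty$. Hence there is an $n$ such that all off-diagonal positions $ab$ satisfy

$$(s_0,t_0)\le(C_j,T_j)_{ab}\le(s_n,t_n).$$

The map $\Phi$ preserves order, and by (P1) the map $\mathcal A$ preserves common bounds on the off-diagonal entries. By induction,

$$(s_i,t_i)\le(C_{j+i},T_{j+i})_{ab}\le(s_{n+i},t_{n+i})\qquad\text{for all }i\ge0.\tag{5}$$

Together with (4), this gives $t_l-j\le(T_l)_{ab}\le t_l+n$ for $l\ge j$. ∎

Since $p_l=l$, Lemma 1 applied to (3) yields

$$\lambda^{(l)}_{\max}=q^*\Big(mt_l+\frac{l-t_l}{d}\Big)+O(1),\qquad\lambda^{(l)}_{\rm bulk}=q^*\,\frac{l-t_l}{d}+O(1),$$

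$$\kappa^{(l)}=1+\frac{md\,t_l}{l-t_l}+O(1/l),\qquad P(\Theta^{(l)})Y=O(d/l).$$

Substituting $t_l=l/3+r_l$ gives the critical column. This completes the proof of Theorem 1.

**Remark (the logarithm is needed).** For erf on the critical line, a Gaussian integral gives

$$f'(c)=\sqrt{\frac{1-h^2}{1-h^2c^2}},\qquad h=\frac{2q^*}{1+2q^*}.$$

With $\xi=h^2/(1-h^2)$ we find $f''(1)=\xi$ and $f'''(1)=\xi+3\xi^2$. Hence $\gamma=-\frac13-\frac2{9\xi}<0$. Thus $\lambda^{(l)}_{\rm bulk}-\frac{2}{3d}q^*l$ is unbounded, and $\kappa^{(l)}$ converges at the exact rate $\log l/l$. The remainders $O(1)$ and $O(1/l)$ stated by XPS hold only after the terms in $r_l$ are included.

### 6.4 The Effect of Pooling

Pooling enters (3) only through $\mathcal RI=I/d$. The entrywise constants in Lemmas 2 and 5 depend only on $f$, the layer $k$, and the largest off-diagonal modulus of $C_k$. Lemma 1 therefore also makes the dependence of the error bounds on $m$ and $d$ explicit.

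XPS additionally attach a factor $1/d$ to the ordered bulk and to the remainder of the critical bulk. They derive it after replacing all off-diagonal entries by a common value. In that case (3) has no error term, and it shows that pooling divides the bulk by exactly $d$.

For general data this factor must be read as part of the implied constant. For example, pooling leaves the kernel of spatially constant images unchanged. By the continuity in Appendix B.2, it changes the leading ordered correction arbitrarily little for nearby images satisfying (H3).

### 6.5 The NNGP and ReLU

The same argument applies to the NNGP kernel $q^*\mathcal RC_l$. Its off-diagonal entries are controlled by Lemma 2 away from the critical line. On that line, (5) shows that those of $C_l$ are $s_l+O(l^{-2})$, because $1-s_l\asymp1/l$ and $s_{l+1}-s_l=O(l^{-2})$ by Appendix A.2. Lemma 1 then bounds the NNGP predictor by $O(\chi_{c^*}^l)$ in the chaotic phase and $O(1/l)$ on the critical line. With Step 2 of Appendix B.1, it gives $O(1)$ in the ordered phase.

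Lemma 5 uses smoothness only through $t_l\to\infty$, so critical ReLU networks need only a new reference orbit. There $f'(c)=1-\arccos(c)/\pi$. With $w_l=3\pi/\sqrt{2(1-s_l)}$ we get

$$w_{l+1}=w_l+1+O(1/w_l),\qquad f'(s_l)=1-3/w_l+O(w_l^{-2}).$$

The argument of Appendix A.2, applied to $t_l-w_l/4$, gives $t_l=l/4+O(\log l)$. Hence $\kappa^{(l)}\to(md+3)/3$ and $P(\Theta^{(l)})Y=O(d/l)$.

## 7. Conclusion and Future Work

A deep NTK is a kernel with two values plus a data-dependent error, and its predictions are bounded by the ratio of that error to the least eigenvalue. Contraction controls the error away from the critical line, and monotonicity controls it on the line. Both estimates pass unchanged through convolutions.

Like XPS, we use circular padding and inputs of variance $q^*$. Without these the variances evolve with depth, and it would be useful to find a comparison principle for the resulting larger system.

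## A. Signal Propagation

### A.1 Away from the critical line: proof of Lemma 2

Let $e_l$ be the largest distance of an off-diagonal entry of $C_l$ from $c^*$. Let $\delta_l$ be the largest distance of an off-diagonal entry of $T_l$ from $t^*$. By (P1), applying $\mathcal A$ cannot increase such distances.

We first show that $\sum_le_l<\infty$. In the ordered phase take $\rho=1$. In the chaotic phase take $\rho\in(c^*,1)$ bounding the off-diagonal moduli of $C_k$. In both cases $f$ maps $[-\rho,\rho]$ into itself, since $|f(c)|\le f(\rho)\le\rho$ there. The slope

$$S(c)=\frac{f(c)-c^*}{c-c^*}=\sum_{n\ge1}a_n\sum_{i=0}^{n-1}c^i(c^*)^{n-1-i}$$

satisfies $|S(c)|\le S(\rho)$ on this interval. Moreover $S(\rho)<1$, because $S(1)=\chi_1$ in the ordered phase and $f(\rho)<\rho$ in the chaotic phase. So $e_{l+1}\le S(\rho)e_l$ for $l\ge k$, and $e_l$ is summable.

Put $\nu_l=\chi_{c^*}+f''(1)e_l$, which bounds $|f'|$ within distance $e_l$ of $c^*$. Summability gives $\pi_l:=\nu_1\cdots\nu_{l-1}\asymp\chi_{c^*}^l$. Since $t^*=c^*+\chi_{c^*}t^*$,

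$$f(c)+f'(c)\theta-t^*=(f(c)-c^*)+(f'(c)-\chi_{c^*})t^*+f'(c)(\theta-t^*).$$

Therefore

$$e_{l+1}\le\nu_le_l,\qquad\delta_{l+1}\le\nu_l\delta_l+O(e_l).$$

Divide both by $\pi_{l+1}$. The first inequality shows that $e_l/\pi_l$ is bounded. The second then shows that $\delta_l/\pi_l$ grows by at most a constant per layer. ∎

In the ordered phase this proof does not need (H3), and its constants depend only on $f$.

### A.2 The reference orbit: proof of Lemma 4

Let $u_l=1-s_l>0$ and $w_l=2/(f''(1)u_l)$, so that $w_l\to\infty$. Taylor's formula at $1$ gives

$$\frac{u_{l+1}}{u_l}=1-\frac1{w_l}+\frac{1-3\gamma+o(1)}{w_l^2},\qquad f'(s_l)=1-\frac2{w_l}+O(w_l^{-2}).$$

Inverting the first relation,

$$w_{l+1}=w_l+1+\frac{3\gamma+o(1)}{w_l}.$$

Summing once gives $w_l\sim l$. Inserting this and summing again gives $w_l=l+(3\gamma+o(1))\log l$.

It remains to show that $z_l=t_l-w_l/3$ is bounded. From $t_{l+1}=s_{l+1}+f'(s_l)t_l$,

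$$z_{l+1}=f'(s_l)z_l+1+\frac{w_l-2}{3}-\frac{w_l+1}{3}+O(1/w_l)=f'(s_l)z_l+O(1/w_l).$$

The quantity $1-f'(s_l)$ is positive and asymptotic to $2/w_l$. So for some constant $M$ and all $l$,

$$|z_{l+1}|\le f'(s_l)\,|z_l|+\big(1-f'(s_l)\big)M.$$

The right side is a convex combination of $|z_l|$ and $M$. Hence $|z_l|\le\max(|z_0|,M)$. ∎

## B. The Mean Predictor in the Ordered Phase

### B.1 The least eigenvalue: proof of Lemma 3

We use the Schur product theorem: the entrywise product $\odot$ of positive semidefinite matrices is positive semidefinite. It implies that $f$ and $f'$, applied entrywise, preserve positive semidefiniteness. It also implies $M^{\odot n}\succeq N^{\odot n}$ whenever $M\succeq N\succeq0$.

*Step 1: some $C_j$ is positive definite.* Choose $n\ge2$ with $a_n>0$. Define $G_k=C_k$ and $G_{l+1}=\mathcal A(G_l^{\odot n})$. If $C_l\succeq\eta G_l$ with $\eta>0$, then $C_{l+1}\succeq a_n\eta^nG_{l+1}$. So every $C_l$ with $l\ge k$ dominates a positive multiple of $G_l$. By (H3) and (P1), $G_l\to I$, and the claim follows.

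*Step 2: the NNGP.* Suppose $C_l\succeq\eta_lI$ with $0<\eta_l\le1$. Since $C_l$ has unit diagonal,

$$f(C_l)=f(C_l-\eta_lI)+\big(1-f(1-\eta_l)\big)I.$$

The first term is positive semidefinite, so $C_{l+1}\succeq\eta_{l+1}I$ with $\eta_{l+1}=1-f(1-\eta_l)>0$. Start this recursion at the layer $j$ of Step 1. We have $\eta_{l+1}\le\chi_1\eta_l$, so $\eta_l$ is summable. We also have $\eta_{l+1}=\chi_1\eta_l(1+O(\eta_l))$. Hence $\eta_l\asymp\chi_1^l$.

*Step 3: the NTK.* Let $\mu_l$ be the least eigenvalue of $T_l$. Then

$$f'(C_l)\odot T_l\succeq\mu_l\,f'(C_l)\odot I=\chi_1\mu_lI,$$

so (1) gives $\mu_{l+1}\ge\eta_{l+1}+\chi_1\mu_l$. Thus $\mu_l/\chi_1^l$ increases by at least a positive constant per layer from $j$ onward. By (P2), $\lambda^{(l)}_{\min}\ge q^*\mu_l/d$. ∎

### B.2 The limit of the predictor

Define

$$U_l=\chi_1^{-l}\,\mathcal R(C_l-J),\qquad V_l=\chi_1^{-l}\,\mathcal R(T_l-t^*J).$$

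In the ordered phase the bounds of Lemma 2 also hold on the diagonal. Expand $\Phi$ to first order at $(1,t^*)$ and remove $\mathcal A$ by (P3). This gives

$$U_{l+1}=U_l+O(\chi_1^l),\qquad V_{l+1}=V_l+\Big(1+\frac{t^*f''(1)}{\chi_1}\Big)U_l+O(l\chi_1^l).$$

So $U_l$ converges, and therefore $A_l:=q^*V_l/l$ converges to a kernel $A$. The constants depend only on $f$, so the convergence is uniform over normalized inputs and $A(x,x')$ is continuous. We have recovered, for all three architectures, the decomposition used by XPS:

$$\Theta^{(l)}=p^*J+l\chi_1^lA_l.$$

By Lemma 3, the training block of $A$ is positive definite on $\mathbf 1^\perp$.

Let $v=(\Theta^{(l)}_{\rm train,train})^{-1}Y$, and put $y_l=l\chi_1^lv$ and $b_l=p^*\mathbf 1^Tv$. The prediction at $x$ is $b_l+A_l(x,\cdot)y_l$. On the training set,

$$\begin{pmatrix}A_l&\mathbf 1\\ \mathbf 1^T&-l\chi_1^l/p^*\end{pmatrix}\begin{pmatrix}y_l\\ b_l\end{pmatrix}=\begin{pmatrix}Y\\0\end{pmatrix}.$$

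The limit of this matrix is invertible. Indeed, if $Ay+b\mathbf 1=0$ and $\mathbf 1^Ty=0$, then $y^TAy=0$, which forces $y=0$ and then $b=0$. Hence $(y_l,b_l)$ converges to the unique solution $(y,b)$ of

$$Ay+b\mathbf 1=Y,\qquad\mathbf 1^Ty=0.$$

The predictions converge to $b+A(x,\cdot)y$. This is a continuous function of $x$, and it equals $Y_i$ at the $i$th training input. ∎
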